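# A Short Proof of the Alignment Theorem for Data-Driven Trajectory Smoothing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chazal, Chen, Guibas, Jiang and Sommer smooth a noisy trajectory by averaging its nearest neighbors in delay coordinates. Their main theorem states that, with high probability, the nearest neighbor on every trace is the correctly aligned one. We derive this theorem from the triangle inequality and one tail bound for a sum of squared errors, with no summation over time shifts. The proof needs weaker hypotheses and gives a smaller failure probability. We also give a short proof of the companion theorem for unsynchronized traces.

**General Terms:** Theory, Trajectories, Nearest Neighbors

## 1. INTRODUCTION

**Motivation.** Averaging many GPS traces of a road removes noise only if the averaged samples come from the same place. Chazal et al. [1] find such samples by comparing windows of consecutive points. Their variance guarantee rests on the theorem that this comparison picks the right window on every trace [1, Theorem 4.3], whose single-trace case is [1, Lemma 4.2]. In this paper we show that the theorem has an almost entirely deterministic explanation.

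**Approach.** A wrong window can be the nearest one only if the noise is large enough to make up for its displacement along the path. Sliding a window by $d$ steps brings in at most $|d|$ new errors, and each of them is bounded. So if the noise is small in the query window and in the aligned window, all wrong windows are excluded at once.

**Analysis.** For $N$ traces, windows of $2n+1$ points, and errors with variance $\sigma^2$ and norm at most $M$, the failure probability in [1] is at most $8N\exp(-n\sigma^4/M^4)$. We obtain $(N+1)\exp(-5n\sigma^4/(4M^4))$. We keep the same constant $64$ in the separation condition on the path, but require only linear growth in the shift, where [1] requires quadratic growth. A separate argument gives the unsynchronized result [1, Theorem 4.5] with an explicit constant.

**Related Work.** The only earlier proof we know of is the one in [1]. For each shift, it expands a difference of squared distances and splits it into parts that are linear and quadratic in the noise. It proves a tail bound for each part and then sums two series over the shifts. Its estimate of the quadratic part already uses the squared norms of the errors in the two central windows. Our observation is that these two quantities control the whole event, for every shift.

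Delay coordinates go back to the work of Takens [7], and Schreiber [6] reduced noise by averaging over neighbors in these coordinates. Our use of the triangle inequality is the standard argument for minimum-distance decoding. Lalley and Nobel [4] apply a coordinatewise form of it to windows of a time series whose noise is bounded by a fraction of a separation threshold. Ohlsson et al. [5] give deterministic separation conditions for recovering a shift from noisy data. Chen, Nikolov and Shah [2] analyze nearest neighbor classification of shifted time series, with a bound that grows with the number of allowed shifts. The only outside result we use is Hoeffding's inequality [3], which [1] also uses.

## 2. PRELIMINARIES

We work in the model of [1]. An unknown *path* $f:\mathbb R\to\mathbb R^D$ is observed through *traces* $f^{(1)},\dots,f^{(N)}$ and a *query trajectory* $g$, with the following properties:

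1. Each is a finite sequence indexed by times one unit apart, with $f^{(i)}_x=f(x)+\epsilon^{(i)}_x$ and $g_x=f(x)+\eta_x$.

2. The errors are independent and identically distributed. They have mean $\mathbf 0$, expected squared norm $\sigma^2>0$, and norm at most $M$. In particular, $\sigma\le M$.

The query is also allowed to be one of the traces, in which case it shares that trace's errors. It is indexed by integers, and the point to be smoothed is $g_0$. A trace is *synchronized* if it too is indexed by integers.

## 3. ALGORITHMIC FRAMEWORK

Fix an integer $n\ge1$. We consider the algorithm of [1] in the form used in its analysis:

1. *Lifting.* The *lifted image* of a sequence $h$ at time $x$ is $\hat h_x=(h_{x-n},\dots,h_{x+n})\in\mathbb R^{D(2n+1)}$. Lift the query and the traces.

2. *Matching.* On each trace, find the lifted image nearest to $\hat g_0$ in Euclidean distance.

3. *Averaging.* Output the average $\breve g_0$ of the central points of these $N$ lifted images.

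We lift the path and the errors in the same way, so that $\hat g_0=\hat f_0+\hat\eta_0$ and $\hat f^{(i)}_x=\hat f_x+\hat\epsilon^{(i)}_x$. The displacement caused by a shift $x$ is

$$\Delta(x)=\|\hat f_x-\hat f_0\|=\Big(\sum_{j=-n}^n\|f(j+x)-f(j)\|^2\Big)^{1/2}.$$

As in [1], we consider traces that cover the query window, meaning that each has a lifted image at some time in $[-\frac12,\frac12]$. For a synchronized trace this time is $0$.

## 4. ANALYSIS

The conditions on $\Delta(d)$ in [1] are printed for $d\ge1$. The proofs there also apply them to negative shifts and, for unsynchronized traces, to shifts of size less than one. We read the conditions as those proofs use them. Appendix B shows that the statements would otherwise be false.

### 4.1 Synchronized Traces

We first recall the tail bound that we need.

**THEOREM 4.1 (HOEFFDING [3]).** *Let $X$ be a finite sum of independent real random variables, the $j$th of which lies in an interval of length $\ell_j$. For $t>0$, each of $\mathbb P(X\ge\mathbb EX+t)$ and $\mathbb P(X\le\mathbb EX-t)$ is at most $\exp(-2t^2/\sum_j\ell_j^2)$.*

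The following lemma involves no probability.

**LEMMA 4.2.** *If $f^{(i)}$ is synchronized and $\hat f^{(i)}_d$ is at least as close to $\hat g_0$ as $\hat f^{(i)}_0$ is, then*

$$\Delta(d)^2\le 8\|\hat\eta_0\|^2+8\|\hat\epsilon^{(i)}_0\|^2+4|d|M^2.$$

PROOF. By assumption, $\|\hat g_0-\hat f^{(i)}_d\|\le\|\hat\eta_0-\hat\epsilon^{(i)}_0\|$. The triangle inequality along $\hat f_0,\ \hat g_0,\ \hat f^{(i)}_d,\ \hat f_d$ therefore gives

$$\Delta(d)\le\|\hat\eta_0\|+\big(\|\hat\eta_0\|+\|\hat\epsilon^{(i)}_0\|\big)+\|\hat\epsilon^{(i)}_d\|.$$

The square of a sum of four numbers is at most four times the sum of their squares. Finally, $\|\hat\epsilon^{(i)}_d\|^2\le\|\hat\epsilon^{(i)}_0\|^2+|d|M^2$, because at most $|d|$ indices of the window at $d$ lie outside the window at $0$. □

We can now prove the main theorem.

**THEOREM 4.3.** *Let the $N$ traces be synchronized. Assume that $n\ge M^4/\sigma^4$ and that $\Delta(d)^2\ge64\sigma^2n|d|$ for every integer $d$. Then, with probability at least*

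$$1-(N+1)\exp\Big(-\frac{5n\sigma^4}{4M^4}\Big),$$

*the unique nearest lifted image to $\hat g_0$ on trace $i$ is $\hat f^{(i)}_0$, for all $i$ simultaneously.*

PROOF. Let $A$ be the event that the $N+1$ numbers $\|\hat\eta_0\|^2,\|\hat\epsilon^{(1)}_0\|^2,\dots,\|\hat\epsilon^{(N)}_0\|^2$ are all less than $\frac{15}{4}n\sigma^2$. Suppose that $A$ holds and that some $\hat f^{(i)}_d$ with $d\ne0$ is at least as close to $\hat g_0$ as $\hat f^{(i)}_0$ is. Since $M^2\le\sqrt n\,\sigma^2\le n\sigma^2$, Lemma 4.2 gives

$$\Delta(d)^2<(60+4|d|)\,n\sigma^2\le64\sigma^2n|d|,$$

a contradiction. So the conclusion holds on $A$.

Each of the $N+1$ numbers is a sum of $2n+1$ independent terms that lie in $[0,M^2]$ and have mean $\sigma^2$. If $n=1$, then $M\le\sigma$, each sum is at most $3\sigma^2$, and $A$ always holds. If $n\ge2$, then $2n+1\le\frac52n$, so a sum must exceed its mean by at least $\frac54n\sigma^2$ to reach $\frac{15}4n\sigma^2$. By Theorem 4.1, this has probability at most

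$$\exp\Big(-\frac{2(\frac54n\sigma^2)^2}{\frac52nM^4}\Big)=\exp\Big(-\frac{5n\sigma^4}{4M^4}\Big).$$

A union bound over the $N+1$ sums completes the proof. □

The hypothesis on the path in [1] is $\Delta(d)^2\ge Sd^2n$ with $S\ge64\sigma^2$. It implies ours because $d^2\ge|d|$ for integers. Our failure probability is at most $8N\exp(-n\sigma^4/M^4)$. Thus Theorem 4.3 contains [1, Theorem 4.3] and, with $N=1$, [1, Lemma 4.2].

The smoothing guarantee [1, Proposition 4.4] follows, in this precise form.

**PROPOSITION 4.4.** *Under the hypotheses of Theorem 4.3, and with at least the probability stated there, the output $\breve g_0$ equals $\bar f=\frac1N\sum_i f^{(i)}_0$. This estimator satisfies $\mathbb E\bar f=f(0)$ and $\mathbb E\|\bar f-f(0)\|^2=\sigma^2/N$.*

PROOF. On $A$, the central points selected are the $f^{(i)}_0$. The difference $\bar f-f(0)$ is an average of $N$ independent errors, each with mean zero and expected squared norm $\sigma^2$. □

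These moments are unconditional. The discussion in [1] writes them conditionally on correct matching. We do not claim that version, since correct matching depends on the errors being averaged.

### 4.2 Unsynchronized Traces

If a trace is not synchronized, two of its windows may be almost equally well aligned with the query. The next theorem excludes all the others. It allows the speed of the path to be arbitrarily small relative to the noise, so its proof uses cancellation among the errors in place of the triangle inequality.

**THEOREM 4.5.** *Let $k\in[-\frac12,\frac12]$ be the time closest to $0$ on $f^{(i)}$. Let $B>0$ and $S_1\ge B\sigma^2$. Assume that $\Delta(k)^2\le S_1n/2$, and that $\Delta(x)^2\ge S_1n|x|$ for all $x\in k+\mathbb Z$ with $|x|\ge1$. Then, with probability at least*

$$1-4\exp(-Cn\sigma^4/M^4),\qquad C=\frac{B^2}{1024(B+1)},$$

*$\hat f^{(i)}_k$ is one of the two lifted images on $f^{(i)}$ nearest to $\hat g_0$.*

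PROOF. See Appendix A. □

The hypothesis on the path in [1, Theorem 4.5] is $S_1x^2n\le\Delta(x)^2\le S_2x^2n$ with $S_2\le2S_1$. It implies both of our conditions, so that theorem follows for every $B>0$. Its assumption $n\ge M^4/\sigma^4$ is not needed.

## 5. VARIATIONS

The proof of Theorem 4.3 uses only two facts about the noise. All errors have norm at most $M$. Within each of the $N+1$ central windows, the norms of the errors are independent and have second moment at most $\sigma^2$.

The theorem therefore remains true when the errors are biased, or when different traces depend on each other and on the query. An adversary may even choose the directions of all errors, and the magnitudes (up to $M$) of those outside the central windows. Proposition 4.4 and Theorem 4.5 still use the model of Section 2.

## 6. CONCLUSION

For synchronized traces, correct matching is guaranteed by one sum of squared errors for each trace and one for the query, because overlapping windows share their noise. This gives the main theorem of [1] with no probabilistic estimate for any individual shift. We have not tried to find the smallest constant that can replace $64$.

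## APPENDIX

### A. PROOF OF THEOREM 4.5

The proof in [1] splits a difference of squared distances into three terms and treats two ranges of $k$. We instead compare every squared distance with one fixed threshold.

PROOF. If the query is $f^{(i)}$ itself, then $\hat f^{(i)}_k=\hat g_0$ and the claim is immediate. Otherwise put $q=\exp(-Cn\sigma^4/M^4)$. We may assume $q<1/4$, since the claim is empty for larger $q$. For each lifted image on the trace, let

$$Z_x=\|\hat g_0-\hat f^{(i)}_x\|^2-2(2n+1)\sigma^2=\sum_{j=-n}^n\big(\|a_j+\xi_j\|^2-2\sigma^2\big),$$

where $a_j=f(j)-f(j+x)$ and $\xi_j=\eta_j-\epsilon^{(i)}_{j+x}$. For fixed $x$, the $\xi_j$ are independent and have mean zero, with $\mathbb E\|\xi_j\|^2=2\sigma^2$ and $\|\xi_j\|\le2M$. Hence $\mathbb EZ_x=\Delta(x)^2$, and the $j$th summand lies in an interval of length $\ell_j=8M\|a_j\|+4M^2$.

Let $R\ge\max(\Delta(x)^2,S_1n)$. Using $2n+1\le4n$, $\sigma\le M$ and $n\le R/(B\sigma^2)$, we have

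$$\sum_j\ell_j^2\le128M^2\Delta(x)^2+32(2n+1)M^4\le128\Big(1+\frac1B\Big)\frac{M^4R}{\sigma^2}.$$

For either choice of sign, Theorem 4.1 and $S_1\ge B\sigma^2$ now give

$$\mathbb P\Big(\pm\big(Z_x-\Delta(x)^2\big)\ge\frac R4\Big)\le\exp\Big(-\frac{CR\sigma^2}{BM^4}\Big)\le q^{R/(S_1n)}.$$

Taking $x=k$ and $R=S_1n$ shows that $\mathbb P(Z_k\ge\frac34S_1n)\le q$. Taking $|x|\ge1$ and $R=\Delta(x)^2$ shows that $\mathbb P(Z_x\le\frac34S_1n)\le q^{|x|}$. So, outside an event of probability at most

$$q+2\sum_{r\ge1}q^r\le4q,$$

we have $Z_k<Z_x$ whenever $|x|\ge1$. At most one time on the trace other than $k$ lies in $(-1,1)$, and the claim follows. □

### B. THE RANGE OF SHIFTS

The two examples below justify the reading of [1] adopted in Section 4. They are not used in any proof.

*Negative shifts are needed.* Let $D=1$ and let the errors be uniform on $[-M,M]$. Put $f(t)=8Mt$ for $t\ge-n$. For integers $j<-n$, put $f(j)=f(j+2n+1)$, and interpolate linearly. The path conditions of [1] then hold for all $d\ge1$, with $S=S_1=S_2=64M^2(2n+1)/n$ and $B=64$.

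On a long synchronized trace independent of the query, the windows at $0$, $-(2n+1)$ and $-2(2n+1)$ are disjoint and have the same noiseless values. Their distances to $\hat g_0$ are exchangeable and almost surely distinct. So the window at $0$ is the farthest of the three with probability $1/3$, however large $n$ is.

*The shift $k$ is needed in the unsynchronized case.* Let $k=0.45$, $v=100M$ and $f(t)=v\cdot(t,h(t))$. Here $h$ vanishes except for two triangular bumps centered at $k\pm n$, each of height $\sqrt{2.1(2n+1)}$ and half-width $10^{-4}$. Write $\delta(x)=\Delta(x)^2/((2n+1)v^2)$.

A window with $|x|\ge1$ has at most one sample on a bump, and has one only if $|x|\ge1.4499>\sqrt{2.1}$. Thus $x^2\le\delta(x)\le2x^2$ for all real $|x|\ge1$, which is the condition of [1] on that range. However,

$$\delta(0.45)=4.4025,\qquad\delta(1.45)=4.2025,\qquad\delta(-0.55)=2.4025.$$

Noise changes each distance by at most $2M\sqrt{2n+1}$, and $v(\sqrt{4.4025}-\sqrt{4.2025})>4M$. So the window at $k$ is never among the two nearest.
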